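\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{ht}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\amix}{\alpha_{\mathrm{mix}}}
\newcommand{\apool}{\alpha_{\mathrm{pool}}}
\newcommand{\adec}{\alpha_{\mathrm{dec}}}

\title{Prediction with Expert Advice: Anytime Regret with $k$ MWU\\ Instances Exceeds the Fixed-Time Constant by $\Theta(1/k^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai et al.\ recently showed that, for a large number $n$ of experts, regret $(1+o(1))\sqrt{t\ln n/2}$ is attainable at all times $t$ at once. Their algorithm mixes a number of Multiplicative Weights Update (MWU) instances that grows with $n$. We prove that this growth is unavoidable and find the trade-off between the number of instances and the leading constant. If each prediction mixes $k$ instances, the best factor in front of $\sqrt{t\ln n/2}$ is $1+\Theta(1/k^2)$. The lower bound allows the learning rates, starting times and mixing weights to be chosen anew from the data in every round. For pools of fixed-rate instances that are started and retired, as in Cai et al., the best factor is $1+\Theta(\ln^2k/k^2)$. For $k$ learning rates proportional to $1/\sqrt t$, it tends to exactly $\sqrt{1+1/k}$ as $n\to\infty$.
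\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner repeatedly chooses a distribution $p_t$ over $n$ experts and then sees their losses $\ell_t\in[0,1]^n$. Its regret $R_t$ is the amount by which its expected loss over the first $t$ rounds exceeds the loss of the best expert. For a known horizon $T$, one instance of Multiplicative Weights Update (MWU) gives $R_T\le\sqrt{T\ln n/2}$, which is asymptotically optimal~\cite{CBFHHSW97,CBL06}. For an \emph{anytime} bound, valid at every $t$, one instance with a learning rate proportional to $1/\sqrt t$ gives $R_t\le\sqrt2\cdot\sqrt{t\ln n/2}$~\cite{CZ10}.

Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, and Wang~\cite{Cai26} reduced the factor $\sqrt2$ to $1+O(\sqrt{\ln\ln n/\ln n})$. They combine a changing pool of fixed-rate MWU instances, of which $\Theta(\sqrt{\ln n\ln\ln n})$ are running at any moment. More generally, their analysis spends $\Theta(\varepsilon^{-1}\ln\frac1\varepsilon)$ instances to reach the factor $1+\varepsilon$ for large $n$.

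It is not clear from their work that so many instances are needed, or even that more than one is. Only one horizon matters at any given time, so a few learning rates chosen cleverly from the data might do as well as a grid. The classical lower bound cannot rule this out, since it applies to all algorithms and gives the factor $1$. We determine how far the number of instances can be reduced.

\subsection{Our Contribution}

The \emph{anytime constant} of an algorithm is the least $\alpha$ such that $R_t\le\alpha\sqrt{t\ln n/2}$ for all $t$ and all losses. We consider three classes of algorithms, defined formally in Section~\ref{sec:prelims}. Throughout, $n$ is sufficiently large, and all implied constants are absolute.

A \emph{$k$-mixture algorithm} plays in each round a convex combination of at most $k$ MWU distributions. Their learning rates, starting times and weights are arbitrary functions of the past, and need not be related from one round to the next. Let $\amix(n,k)$ be the infimum of the anytime constant over this class.

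\begin{theorem}\label{thm:mix}
There is a constant $c>0$ such that, for $1\le k\le c\sqrt{\ln n/\ln\ln n}$,
\[
\amix(n,k)=1+\Theta\!\left(\frac1{k^2}\right).
\]
\end{theorem}

Thus no rule for tuning, restarting or aggregating a bounded number of MWU instances attains the fixed-time constant. The upper bound comes from an explicit algorithm. At the top of the range its anytime constant is $1+O(\ln\ln n/\ln n)$, so it squares the error term of~\cite{Cai26} while using fewer instances.

A \emph{$k$-pool algorithm} follows the design of~\cite{Cai26}. Each instance starts from the uniform distribution, keeps its learning rate, and cannot return once it is retired. The decisions to start and retire instances, their rates, and the mixing weights may all depend on the data. This design costs a logarithmic factor in the number of instances.

\begin{theorem}\label{thm:pool}
For $2\le k\le(\ln n)^{1/4}(\ln\ln n)^{3/4}$, the optimal anytime constant of $k$-pool algorithms is
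\[
\apool(n,k)=1+\Theta\!\left(\frac{\ln^2k}{k^2}\right).
\]
The lower bound holds for all $2\le k\le c\sqrt{\ln n/\ln\ln n}$.
\end{theorem}

A \emph{$k$-rate decreasing algorithm} mixes $k$ copies of the usual anytime MWU, with learning rates $\kappa_1/\sqrt t,\dots,\kappa_k/\sqrt t$, using any master. Here we find the exact constant. It equals the classical $\sqrt2$ at $k=1$ and tends to the value $1$ of~\cite{Cai26}.

\begin{theorem}\label{thm:dec}
For every $k\ge1$, the optimal anytime constant of $k$-rate decreasing algorithms satisfies
\[
\lim_{n\to\infty}\adec(n,k)=\sqrt{1+\frac1k}.
\]
\end{theorem}

For large $n$, the number of instances needed for the factor $1+\varepsilon$ in the three classes is therefore $\Theta(\varepsilon^{-1/2})$, $\Theta(\varepsilon^{-1/2}\ln\frac1\varepsilon)$ and $\Theta(\varepsilon^{-1})$, respectively. The guarantee of~\cite{Cai26} takes $\Theta((\ln n)^{1/4}(\ln\ln n)^{3/4})$ instances in a pool, and $\Theta((\ln n/\ln\ln n)^{1/4})$ in a general mixture. Our lower bounds concern algorithms built from MWU, and we have not tried to optimize the constants hidden in $\Theta(\cdot)$.

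\subsection{High-Level Proof Overview}

Write $N=\ln n$ and use gains in $[-1,1]$, so that the target regret becomes $\sqrt{2Nt}$. Suppose the adversary raises half of the experts, lowers the others, and undoes the move in the next round. An instance with rate $\eta$ then loses about $\eta$. The adversary can therefore add a slow drift at no cost, provided that only instances with large rates find the fast experts. We give gain $\rho\sqrt t$ to about $ne^{-\rho^2/2}$ experts, for each $|\rho|\le\sqrt{2N}$. No instance gains appreciably on this sequence. Moreover, the learner has no slack against \emph{any} positive $\rho$: a fresh attack among the experts of type $\rho$, of suitable length $t'$, brings the regret to
\[
\rho\sqrt t+\sqrt{(2N-\rho^2)t'}=\sqrt{2N(t+t')}.
\]

Each instance is concentrated near one value of $\rho$. With $k$ instances, half of the types in a range of length $\Theta(\sqrt N)$ are at distance at least $w\asymp\sqrt N/k$ from all of them. The adversary advances these types without rewarding the learner. It can continue until their weights have grown by $e^{\Theta(w^2)}$, which raises the regret by a relative amount $w^2/N\asymp1/k^2$. Only instances that started long ago can obstruct this attack. A pool must therefore hold the instances for $\Omega(\ln k)$ future time scales at once, which explains the logarithm in Theorem~\ref{thm:pool}.

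The optimal algorithm avoids this cost by keeping a coarse grid of rates for distant horizons and refining it as they approach. A new rate is the midpoint of two existing rates and uses the whole history. By the AM--GM inequality, its weight can be taken from those two rates without increasing a suitable potential.

\subsection{Related Work}

\emph{The anytime setting.} The closest work is~\cite{Cai26}, which proves upper bounds only. Calder and Drenska~\cite{CD26} apply its algorithm to geometric stopping. Earlier, Harvey, Liaw, Perkins, and Randhawa~\cite{HLPR23} solved the case of two experts, and Harvey, Liaw, and Portella~\cite{HLP24} reached the fixed-time constant for many independent Brownian experts.

\emph{Lower bounds for MWU.} Gravin, Peres, and Sivan~\cite{GPS17} study MWU with a known horizon and with rates that depend on time but not on the losses. For even $n$, they prove the asymptotic lower bound $\sqrt{T\ln n/2}$ for decreasing rates, and $\frac23$ of it for random rates. Their bounds do not exceed the fixed-time constant and do not depend on the number of rates. Lower bounds for particular tunings in stochastic and semi-adversarial settings appear in~\cite{MG19,BNR20}. We know of no earlier lower bound relating the anytime constant to the number of instances.

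\emph{Techniques.} The move that is undone in the next round is the looping primitive of~\cite{GPS17}. We run it with Walsh functions so that restarts cannot evade it. Mixtures of exponential potentials over learning rates are used in~\cite{CV10,KvE15}, and our weights $\eta^{-2}$ correspond to the potential of~\cite{HLPR23,HLP24}. Our master combines the finite-difference weights of drifting games~\cite{LS14} with the optimized certainty equivalent of~\cite{BT07}. Lifetimes determined by binary expansions are used to limit the number of base learners in~\cite{HS09,GLL12}. The upper bound in Theorem~\ref{thm:pool} is a retuning of~\cite{Cai26}.

\section{Preliminaries and Problem Formulation}\label{sec:prelims}

Let $N:=\ln n$. As in~\cite{Cai26}, the distribution $p_t$ is a function of $\ell_1,\dots,\ell_{t-1}$, so an adversary may use $p_t$ when choosing $\ell_t$. We work with the gains $g_t:=\mathbf 1-2\ell_t\in[-1,1]^n$ and set
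\[
G_t:=\sum_{s\le t}g_s,\qquad A_t:=\sum_{s\le t}\langle p_s,g_s\rangle,\qquad\text{so that}\qquad 2R_t=\max_iG_{t,i}-A_t .
\]
The anytime constant is the supremum of $2R_t/\sqrt{2Nt}$ over all $t\ge1$ and all gain sequences.

An \emph{instance} is a pair $(\eta,s)$ consisting of a rate $\eta\in[0,\infty)$ and an integer starting time $s\ge0$. In round $t>s$ it proposes the distribution
\[
q^{\eta,s}_{t}(i)\ \propto\ \exp\bigl(\eta(G_{t-1,i}-G_{s,i})\bigr).
\]
In round $t$, a \emph{mixture algorithm} uses a finite set $S_t$ of instances with $s<t$ and plays a convex combination of their proposals. Both the set and the weights may depend on the past. The three classes are as follows.
\begin{itemize}
\item \emph{$k$-mixture:} $|S_t|\le k$ always.
\item \emph{$k$-pool:} in addition, $(\eta,s)\in S_t$ implies $(\eta,s)\in S_{t'}$ whenever $s<t'\le t$.
\item \emph{$k$-rate decreasing:} $S_t=\{(\kappa_i/\sqrt t,0):1\le i\le k\}$, where the constants $\kappa_i\ge0$ may depend on $n$.
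\end{itemize}

We will use the following \emph{restriction principle}. Suppose the adversary gives gain $-1$ to all experts outside a set $E$. Then the learner gains at most what $p_t(\cdot\mid E)$ would gain, and $p_t(\cdot\mid E)$ is a mixture of the same instances run on $E$ alone. Hence a lower-bound construction may use fewer than $n$ experts. Furthermore, if the experts in $E$ have had identical gains in each of the first $t_0$ rounds, then on $E$ the instance $(\eta,s)$ subsequently agrees with $(\eta,\max\{s,t_0\})$. So the adversary may begin a new game on $E$ after round $t_0$, again against a mixture algorithm.

\section{Gain Sequences With Loops and Drift}\label{sec:loops}

This section builds sequences on which some experts advance while no instance does. Let $P$ be the power of two in $[N^7,2N^7)$, and define
\[
\beta:=1-\frac3N,\qquad F(j):=\sqrt{2\beta(j+4N^3)},\qquad\Delta_j:=F(j)-F(j-1).
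\]
Since $F(j)^2-F(j-1)^2=2\beta$, for every $j\ge1$ we have
\begin{equation}\label{eq:F}
F(j-1)\Delta_j\le\beta,\qquad\Delta_j\le\min\Bigl\{\frac1{\sqrt{8N^3}},\frac1{\sqrt{2j}}\Bigr\},\qquad F(j)-F(0)\le\sqrt{2j}.
\end{equation}
Also,
\begin{equation}\label{eq:Flower}
F(j)-F(0)\ge\bigl(1-O(1/N)\bigr)\sqrt{2j}\qquad\text{for }j\ge N^5/2 .
\end{equation}

Arrange the experts in \emph{blocks} of size $P$ and identify each block with $\mathbb F_2^{\log_2P}$. Let $\xi_1,\dots,\xi_{P-1}$ be the nontrivial characters of this group, viewed as $\pm1$-valued functions of the expert. For a uniformly random expert of a block, any two of them are independent uniform signs.

The adversary plays in \emph{pairs} of rounds. In pair $j<P$ it assigns to each block $b$ a \emph{speed} $u_j(b)$ with $|u_j(b)|\le\sqrt{8N}$, and it plays
\begin{equation}\label{eq:loop}
g_{2j-1}=a\xi_j,\qquad g_{2j}=-a\xi_j+\Delta_ju_j,\qquad a:=1-\frac1N .
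\end{equation}
The speeds may depend on $S_{2j}$. By~\eqref{eq:F} we have $|\Delta_ju_j|\le1/N$, so the gains lie in $[-1,1]$. After $j$ pairs, every expert in block $b$ has total gain $X_j(b):=\sum_{l\le j}\Delta_lu_l(b)$.

In round $2j$, an instance with $s=2j-1$ proposes the uniform distribution. In the analysis of that round we replace it by the instance $(0,0)$, which proposes the same.

\begin{lemma}\label{lem:loop}
Let $(\eta,s)$ be an instance with $s\le2j-2$, and let $\nu$ be the distribution on blocks given by
\[
\nu(b)\propto\exp\bigl(\eta(X_{j-1}(b)-X_{\lfloor s/2\rfloor}(b))\bigr).
\]
The instance gains $0$ in round $2j-1$. In round $2j$ it gains at most
\[
\bigl(\Delta_j\E_\nu u_j-\beta\eta\bigr)_+\ \le\ \Delta_j\bigl(\E_\nu u_j-\eta F(j-1)\bigr)_+ .
\]
\end{lemma}

\begin{proof}
We have $G_s=X_{\lfloor s/2\rfloor}+\zeta$, where $\zeta=0$ if $s$ is even and $\zeta=a\xi_l$ for some $l<j$ if $s$ is odd. For a uniformly random expert, its block, $\zeta$ and $\xi_j$ are independent. In round $2j-1$ the instance weights an expert by a function of its block and of $\zeta$, so $\xi_j$ has mean zero.

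In round $2j$ the weight is proportional to $\nu(b)\,e^{-\eta\zeta}e^{a\eta\xi_j}$. The block therefore has law $\nu$, and $\xi_j$ has mean $\tanh(a\eta)$. The gain is $\Delta_j\E_\nu u_j-a\tanh(a\eta)$. If $\eta\le2/N$, then $a\tanh(a\eta)\ge a^2\eta(1-\eta^2/3)\ge\beta\eta$. If $\eta>2/N$, monotonicity gives $a\tanh(a\eta)\ge2\beta/N\ge1/N$, so the gain is nonpositive. This proves the first bound, and the second follows from~\eqref{eq:F}.
\end{proof}

Let $r\in(0,\sqrt{2N}]$ be a multiple of $1/N$. The \emph{Gaussian sequence of radius $r$} has a set of \emph{types} $\Lambda:=\frac1N\mathbb Z\cap[-r,r]$. It has
\[
b_\rho:=\bigl\lceil N^2e^{(r^2-\rho^2)/2}\bigr\rceil
\]
blocks of each type $\rho\in\Lambda$, and these blocks have speed $\rho$ in every pair. The number of experts used is at most $P\,|\Lambda|\cdot2N^2e^{r^2/2}\le N^{12}e^{r^2/2}$.

\begin{lemma}\label{lem:gauss}
After $J<P$ pairs of the Gaussian sequence, the experts of type $\rho$ have gained $\rho(F(J)-F(0))$, and every mixture algorithm has gained at most $2F(J)/N$.
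\end{lemma}

\begin{proof}
The first claim is immediate. For the second, fix an instance in pair $j$. Under $\nu$, type $\rho$ has probability proportional to $b_\rho e^{\theta\rho}$, where
\begin{equation}\label{eq:theta}
\theta:=\eta\bigl(F(j-1)-F(\lfloor s/2\rfloor)\bigr)\in[0,\eta F(j-1)].
\end{equation}
Without the rounding in $b_\rho$, this law would be proportional to $e^{-(\rho-\theta)^2/2}$ on $\Lambda$. The mean of the latter law increases with $\theta$. When $\theta\ge0$ is a multiple of $1/N$, that mean is at most $\theta$, because each type $\rho>\theta$ has a mirror image $2\theta-\rho\in\Lambda$ of equal mass. So the mean is at most $\theta+1/N$ for every $\theta\ge0$.

Rounding changes each probability by a relative amount of at most $N^{-2}$, and hence the mean by at most $rN^{-2}\le1/N$. Thus $\E_\nu u_j\le\eta F(j-1)+2/N$. By Lemma~\ref{lem:loop}, the learner gains at most $2\Delta_j/N$ in pair $j$. Summing over $j$ completes the proof.
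\end{proof}

\section{Lower Bounds on Anytime Regret}\label{sec:lower}

Lemma~\ref{lem:attack} shows that the Gaussian sequence can be continued so as to exceed the fixed-time constant, unless the learner uses many old instances with rates of the right order. Lemma~\ref{lem:count} counts these instances for mixtures and for pools. Lemma~\ref{lem:declower} treats decreasing rates with a different choice of types.

For the first two lemmas, let $r$ be the largest multiple of $1/N$ with $N^{12}e^{r^2/2}\le n$. Then $r^2=2N-O(\ln N)$. Given a width $w>0$ and an integer $J$, call an instance $(\eta,s)$ a \emph{$J$-guard} if
\begin{equation}\label{eq:guard}
\frac r8\le\eta F(J)\le2r\qquad\text{and}\qquad\eta F(\lfloor s/2\rfloor)\le8w .
\end{equation}

\begin{lemma}\label{lem:attack}
There is a constant $C_0$ with the following property. Let $C_0\sqrt{\ln N}\le w\le r/8$ and $N^5\le J\le N^6$. Suppose that a mixture algorithm, after the first $J$ pairs of the Gaussian sequence of radius $r$, uses at most $r/(32w)$ $J$-guards in each later round, however the sequence continues. Then its anytime constant is at least $1+w^2/(2000N)$.
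\end{lemma}

\begin{proof}
The adversary plays the first $J$ pairs of the Gaussian sequence, then advances the unguarded types, and finally starts a new game within one type.

\emph{Advancing the unguarded types.} Let $J'$ be the largest integer with $F(J')\le(1+\frac w{128r})F(J)$, and put $D:=F(J')-F(J)$. For large $N$,
\begin{equation}\label{eq:D}
J<J'\le2J,\qquad\frac{wF(J)}{256r}\le D\le\frac{wF(J)}{128r}.
\end{equation}
Let $\Lambda_0:=\Lambda\cap[r/2,3r/4]$ and fix a pair $j\in(J,J']$. For each instance used in round $2j$, define $\theta$ by~\eqref{eq:theta}, put $\bar\theta:=\min\{\theta,r\}$, and call $[\bar\theta-w,\bar\theta+w]$ its \emph{window}. Let $U_j$ consist of the types in $\Lambda_0$ that lie in no window of a $J$-guard. The adversary uses the speeds
\[
u_j(\rho):=\rho+8w\,\mathbf 1\{\rho\in U_j\},
\]
which satisfy $|u_j|\le2r\le\sqrt{8N}$. A window contains at most $3wN$ types, so the guards exclude at most $3rN/32$ types. Since $|\Lambda_0|\ge rN/4-1\ge3rN/16$, we have
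\begin{equation}\label{eq:half}
|U_j|\ge|\Lambda_0|/2 .
\end{equation}

We claim that every instance used in round $2j$ gains at most $2w\Delta_j$. Put $\kappa:=\eta F(j-1)$. By Lemma~\ref{lem:loop}, it suffices to show that $\E_\nu u_j\le\kappa+2w$. This is clear if $\eta F(J)>2r$, so assume $\eta F(J)\le2r$. The law of the type under $\nu$ is
\[
\nu(\rho)\propto b_\rho\exp\bigl(\theta\rho+\eta Y(\rho)\bigr),
\]
where $Y(\rho)\in[0,8wD]$ is the extra gain received by type $\rho$ since the instance started. By~\eqref{eq:D}, $0\le\eta Y\le w^2/8$. Let $\rho_0$ be a type nearest to $\bar\theta$. Every type $\rho$ outside the window satisfies $(\rho-\theta)^2-(\rho_0-\theta)^2\ge w^2-N^{-2}$; this includes the case $\theta>r$, where $\rho_0=r$. Hence
\[
\nu(\rho)\le\frac{\nu(\rho)}{\nu(\rho_0)}\le2e^{-w^2/2+w^2/8}.
\]
If $C_0\ge4$, the total mass outside the window is at most $N^{-2}$.

Inside the window we have $u_j(\rho)\le\kappa+w$, as the following three cases show.
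\begin{itemize}
\item If the instance is a $J$-guard, its window avoids $U_j$. So $u_j(\rho)=\rho\le\theta+w\le\kappa+w$.
\item If $\eta F(J)<r/8$, then $\theta\le\kappa<r/4$. The window avoids $\Lambda_0$, and the same bound holds.
\item Otherwise $\eta F(\lfloor s/2\rfloor)>8w$, that is, $\theta<\kappa-8w$. So $u_j(\rho)\le\theta+9w\le\kappa+w$.
\end{itemize}
Thus $\E_\nu u_j\le\kappa+w+2rN^{-2}\le\kappa+2w$, proving the claim.

The learner therefore gains at most $2wD$ during pairs $J+1,\dots,J'$. By~\eqref{eq:half} and averaging, some type $\rho_*\in\Lambda_0$ receives extra gain at least $4wD$. Together with Lemma~\ref{lem:gauss}, this shows that every expert $i$ of type $\rho_*$ satisfies
\begin{equation}\label{eq:lead}
G_{2J',i}-A_{2J'}\ge\rho_*\bigl(F(J')-F(0)\bigr)+2wD-\frac{2F(J)}N .
\end{equation}

\emph{The new game.} Let $E$ contain the expert in position $0$ of each block of type $\rho_*$. These experts have had identical gains in every round, and $|E|\ge e^{(r^2-\rho_*^2)/2}$. Let $r'$ be the largest multiple of $1/N$ with $N^{12}e^{r'^2/2}\le e^{(r^2-\rho_*^2)/2}$. Then
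\[
\rho_*^2+r'^2=2N-O(\ln N),\qquad\tfrac12\le r'^2/\rho_*^2\le3 .
\]
Using the restriction principle, play the Gaussian sequence of radius $r'$ on $E$ for $J'':=\lceil J'r'^2/\rho_*^2\rceil$ pairs. Here $N^5/2\le J''<P$, and the game ends at time $t:=2J'+2J''\le18J$. By~\eqref{eq:lead}, Lemma~\ref{lem:gauss} and~\eqref{eq:Flower},
\[
2R_t\ge\bigl(1-O(1/N)\bigr)\bigl(\rho_*\sqrt{2J'}+r'\sqrt{2J''}\bigr)+2wD .
\]
The choice of $J''$ gives $\rho_*\sqrt{2J'}+r'\sqrt{2J''}\ge\sqrt{(\rho_*^2+r'^2)(t-2)}$. Also, \eqref{eq:D} gives $2wD\ge w^2\sqrt J/(128\sqrt{2N})$, while $\sqrt{2Nt}\le6\sqrt{NJ}$. Therefore
\[
\frac{2R_t}{\sqrt{2Nt}}\ge1-O\Bigl(\frac{\ln N}N\Bigr)+\frac{w^2}{1100N},
\]
and the lemma follows for a large enough $C_0$.
\end{proof}

\begin{lemma}\label{lem:count}
There is a constant $c>0$ such that, for $1\le k\le c\sqrt{N/\ln N}$,
\[
\amix(n,k)\ge1+\Omega(1/k^2)\qquad\text{and}\qquad\apool(n,k)\ge1+\Omega(\ln^2k/k^2).
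\]
\end{lemma}

\begin{proof}
For mixtures, take $w:=r/(32k)$ and $J:=\lceil N^5\rceil$. If $c$ is small enough, then $w\ge C_0\sqrt{\ln N}$. The algorithm uses at most $k=r/(32w)$ instances of any kind, so Lemma~\ref{lem:attack} gives the first bound. This also proves the second bound for $k<64$.

Now consider a $k$-pool algorithm with $k\ge64$. Set
\[
L:=\lfloor\log_{64}k\rfloor,\qquad w:=\frac{rL}{32k},\qquad J_i:=1024^i\lceil N^5\rceil\quad(0\le i<L).
\]
Then $C_0\sqrt{\ln N}\le w\le r/8$ and $J_i\le k^2\lceil N^5\rceil\le N^6$. Moreover, $16<F(J_{i+1})/F(J_i)\le32$. By the first condition in~\eqref{eq:guard}, an instance is a $J_i$-guard for at most one $i$. The two conditions together show that every $J_i$-guard satisfies
\[
F(\lfloor s/2\rfloor)\le\frac{64w}rF(J_i)\le\frac{2L\cdot32^{L-1}}kF(J_0)<F(J_0),
\]
and so has $s<2J_0$.

Let $S$ be the pool in round $2J_0$ of the Gaussian sequence. For some $i$, it contains at most $k/L=r/(32w)$ $J_i$-guards. Consider any continuation of the first $J_i$ pairs. Each $J_i$-guard used there has $s<2J_0$, so it belongs to $S$ by the definition of a pool. Lemma~\ref{lem:attack} now applies with $J=J_i$ and gives an anytime constant of $1+\Omega(L^2/k^2)$.
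\end{proof}

\begin{lemma}\label{lem:declower}
For every fixed $k\ge1$, $\ \liminf_{n\to\infty}\adec(n,k)\ge\sqrt{1+1/k}$.
\end{lemma}

\begin{proof}
Order the constants as $\kappa_1\le\dots\le\kappa_k$. In this proof let
\[
r:=\sqrt{2(1+1/k)\bigl(N-(k+8)\ln(2N)\bigr)}\le2\sqrt N .
\]
Put $\rho_0:=0$, $\rho_l:=\min\{\kappa_l,r\}$ for $1\le l\le k$, and $\rho_{k+1}:=r$. We use~\eqref{eq:loop} with types $l=1,\dots,k+1$. Type $l$ has constant speed $\rho_l$ and consists of $b_l$ blocks, where
\[
b_{k+1}:=1,\qquad b_l:=b_{l+1}\bigl\lceil Ne^{\rho_l(\rho_{l+1}-\rho_l)}\bigr\rceil .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{l=0}^k\rho_l(\rho_{l+1}-\rho_l)=\frac{r^2}2-\frac12\sum_{l=0}^k(\rho_{l+1}-\rho_l)^2\le\frac{r^2}2\cdot\frac k{k+1}.
\]
The number of experts used is therefore at most $2Pb_1\le(2N)^{k+8}e^{r^2k/(2k+2)}=n$.

Consider instance $i$ in round $2j$, where $\eta=\kappa_i/\sqrt{2j}$. We claim that $\E_\nu u_j\le\rho_i+2r/N$. This is clear if $\rho_i=r$, so assume $\rho_i=\kappa_i$. Type $l$ has probability $\nu(l)\propto b_le^{\theta\rho_l}$, with $\theta=\eta(F(j-1)-F(0))\le\kappa_i$ by~\eqref{eq:F}. For $l\ge i$ we have $\theta\le\rho_l$, and hence $\nu(l+1)\le\nu(l)/N$. So the types above $i$ have total mass at most $2/N$, which proves the claim.

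By~\eqref{eq:F}, $\beta\eta\ge\beta\rho_i\Delta_j$. Lemma~\ref{lem:loop} then bounds the gain of every instance in round $2j$ by $5r\Delta_j/N$. After $J=\lceil N^5\rceil$ pairs, comparison with type $k+1$ gives
\[
2R_{2J}\ge(1-5/N)\,r\,\bigl(F(J)-F(0)\bigr).
\]
The lemma follows from~\eqref{eq:Flower}.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We first give a master that lets weight pass between learning rates (Theorem~\ref{thm:master}). Lemmas~\ref{lem:dyadic} and~\ref{lem:decupper} apply it to a refining grid and to decreasing rates. Lemma~\ref{lem:poolupper} retunes the algorithm of~\cite{Cai26}. We then assemble the three theorems.

All instances used by the master have starting time $0$, so we identify them with their rates. For a finite nonempty set $S_t\subset(0,\infty)$ and coefficients $c_{t,\eta}>0$, define
\[
\psi_t(x):=\sum_{\eta\in S_t}c_{t,\eta}\,e^{\eta x},\qquad\psi_t^+(x):=\sum_{\eta\in S_t}c_{t,\eta}\,e^{\eta x+\eta^2/2}.
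\]

\begin{algorithm}[ht]
\caption{Multiplicative Weights with a Changing Set of Rates}
\label{alg:master}
\vspace{3pt}
\noindent\textbf{Input:} A time $t_0\ge0$; sets $S_t$ and coefficients $c_{t,\eta}$ for $t>t_0$.\\[3pt]
\textbf{for} each round $t>t_0$ \textbf{do}
\begin{enumerate}
\item Find $z_t\in\mathbb R$ such that the following numbers sum to $1$:
\[
p_{t,i}:=\frac1n\sum_{\eta\in S_t}c_{t,\eta}\sinh(\eta)\,e^{\eta(G_{t-1,i}-z_t)}\qquad(1\le i\le n).
\]
\item Play $p_t$ and observe $g_t$.
\end{enumerate}
\textbf{end for}
\vspace{2pt}
\end{algorithm}

The sum of the $p_{t,i}$ decreases continuously from $\infty$ to $0$ as $z_t$ increases, so $z_t$ exists. The resulting $p_t$ is a convex combination of the distributions $q_t^{\eta,0}$ with $\eta\in S_t$.

\begin{theorem}\label{thm:master}
Let $\psi_{t_0}$ be a nondecreasing function. Suppose that for each $t>t_0$ there is a constant $e_t$ with $\psi_t^+\le\psi_{t-1}+e_t$ on $\mathbb R$. Then, whatever is played in the first $t_0$ rounds, Algorithm~\ref{alg:master} satisfies
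\[
2R_t\le\frac{N-\ln(\eta c_{t,\eta})}\eta+2t_0+\psi_{t_0}(0)+\sum_{s=t_0+1}^te_s\qquad\text{for all }t>t_0\text{ and }\eta\in S_t .
\]
\end{theorem}

\begin{proof}
Define the potential
\[
\Phi_t:=\inf_{z\in\mathbb R}\Bigl\{z+\frac1n\sum_{i=1}^n\psi_t(G_{t,i}-z)\Bigr\}.
\]
Fix $t>t_0$ and put $x_i:=G_{t-1,i}-z_t$. Let $h_i$ be the affine function that agrees with $\psi_t$ at $x_i-1$ and $x_i+1$. Its slope is $np_{t,i}$, and $\psi_t\le h_i$ on $[x_i-1,x_i+1]$ by convexity. We also have $h_i\le\psi_t^+$ on all of $\mathbb R$. Indeed, term by term this is the inequality
\[
\cosh\eta+y\sinh\eta\le e^{\eta y+\eta^2/2}.
\]
For $|y|\le1$, it is Hoeffding's lemma~\cite[Lemma~A.1]{CBL06} for a random sign with mean $y$. For $|y|\ge1$, the left side is at most $e^{\eta y}$ by convexity.

Since $\sum_ip_{t,i}=1$, the quantity $z+\frac1n\sum_ih_i(G_{t-1,i}-z)$ does not depend on $z$. Hence, for every $z$,
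\begin{align*}
\Phi_t\le z_t+\frac1n\sum_ih_i(x_i+g_{t,i})
&=\langle p_t,g_t\rangle+z+\frac1n\sum_ih_i(G_{t-1,i}-z)\\
&\le\langle p_t,g_t\rangle+z+\frac1n\sum_i\psi_{t-1}(G_{t-1,i}-z)+e_t .
\end{align*}
Taking the infimum over $z$ gives $\Phi_t-A_t\le\Phi_{t-1}-A_{t-1}+e_t$. The choice $z=\max_iG_{t_0,i}$ shows that $\Phi_{t_0}-A_{t_0}\le2t_0+\psi_{t_0}(0)$. Finally, keeping one expert $i$ and one rate $\eta$ in the definition of $\Phi_t$ gives
\[
\Phi_t\ge\inf_z\Bigl\{z+\frac{c_{t,\eta}}ne^{\eta(G_{t,i}-z)}\Bigr\}=G_{t,i}+\frac{1+\ln(\eta c_{t,\eta})-N}\eta .
\]
These three inequalities prove the theorem.
\end{proof}

\begin{lemma}\label{lem:dyadic}
For all integers $n\ge2$ and $K\ge2$,
\[
\amix(n,5K)\le1+\frac3{K^2}+\frac{5\ln K+7}{2\ln n}.
\]
\end{lemma}

\begin{proof}
\emph{The rates.} Let $\lambda:=\sqrt{2N}$. We use the rates $\eta=md$, where $m=m_\eta$ is an odd integer in $[1,K]$ and $d=d_\eta$ belongs to $\{\lambda2^l:l\in\mathbb Z\}$. This representation is unique. Put
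\[
T_\eta:=\frac{2N}{\eta^2},\qquad B_\eta:=\Bigl(\frac mK\Bigr)^3T_\eta=\frac{2Nm}{K^3d^2},\qquad S_t:=\{\eta:B_\eta\le t<8T_\eta\}.
\]
We say that $\eta$ \emph{enters} at time $B_\eta$ and \emph{exits} at time $8T_\eta$. For fixed $m$, the values $T_\eta$ form a geometric progression of ratio $4$. So at most $\frac52+\frac32\log_2(K/m)$ of these rates lie in $S_t$. Since $\sum_{m=1}^K\ln(K/m)\le K$, we obtain $|S_t|\le5K$. Summing a geometric series also gives, for each $m$,
\begin{equation}\label{eq:geom}
\sum_{\eta:\ m_\eta=m,\ B_\eta\le t}\frac1\eta\le\frac{2\sqrt t}\lambda\Bigl(\frac Km\Bigr)^{3/2}.
\end{equation}

The \emph{parents} of $\eta=md$ are $\eta+d$ and, if $m\ge3$, also $\eta-d$. They are rates of the same form, with $m_{\eta\pm d}\le(m\pm1)/2$ and $d_{\eta\pm d}\ge2d$. Thus a parent enters by time $B_\eta/4$. A parent is at most $2\eta$, so it exits no earlier than $2T_\eta>B_\eta$.

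\emph{The coefficients.} A rate $\eta$ enters with mass $d_\eta$, and at that moment each of its parents loses mass $d_\eta/2$. Let $\mu_t(\eta)$ be the mass of $\eta$ at time $t$. The children of $md$ have the form $(2^vm\pm1)\cdot2^{-v}d$, where $v\ge1$ and $2^v\le K+1$. The children with a given $v$ remove at most $2^{-v}d$ in total. Hence
\begin{equation}\label{eq:mass}
\frac{d_\eta}{K+1}\le\mu_t(\eta)\le d_\eta\qquad(\eta\in S_t).
\end{equation}
Define
\[
f_{\eta,\tau}(x):=\frac1{\eta^2}\exp\Bigl(\eta x-\frac{\eta^2\tau}2-\frac{2Nm_\eta}{K^3}\Bigr),\qquad\psi_t:=K^{-3/2}\sum_{\eta\in S_t}\mu_t(\eta)f_{\eta,t}\quad(t\ge1).
\]
We run Algorithm~\ref{alg:master} with $t_0:=0$, and take $\psi_0:=\psi_1^+$ and $e_1:=0$. By~\eqref{eq:geom} and~\eqref{eq:mass},
\[
\psi_0(0)\le K^{-3/2}\sum_{\eta\in S_1}\frac1{m_\eta\eta}\le\frac2\lambda\sum_{m\ge1}m^{-5/2}\le\frac3\lambda .
\]

\emph{The cost of an entry.} Let $t\ge2$ and abbreviate $f_\eta:=f_{\eta,t-1}$. Then $\psi_t^+=K^{-3/2}\sum_{\eta\in S_t}\mu_t(\eta)f_\eta$. So $\psi_t^+$ is obtained from $\psi_{t-1}$ by performing, in chronological order, the finitely many entries and exits in $(t-1,t]$. An exit only decreases the function. When $\eta=md$ enters, we have $t-1\le B_\eta$, and so $d^2(t-1)/2\le Nm/K^3$.

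If $m\ge3$, then $m_{\eta-d}+m_{\eta+d}\le m$, and therefore
\[
\frac{f_{\eta-d}+f_{\eta+d}}2\ge\sqrt{f_{\eta-d}f_{\eta+d}}\ge\frac1{\eta^2-d^2}\exp\Bigl(\eta x-\frac{(\eta^2+d^2)(t-1)}2-\frac{Nm}{K^3}\Bigr)\ge f_\eta .
\]
Such an entry does not increase the function.

If $m=1$, then $d=\eta$. Put $y:=\eta^2f_\eta$. We have $4\eta^2f_{2\eta}=y^2\exp(2N/K^3-\eta^2(t-1))\ge y^2$, so the entry increases the function by
\[
K^{-3/2}\Bigl(\eta f_\eta-\frac\eta2f_{2\eta}\Bigr)\le\frac{y-y^2/8}{K^{3/2}\eta}\le\frac2{K^{3/2}\eta}.
\]
By~\eqref{eq:geom} with $m=1$, the hypothesis of Theorem~\ref{thm:master} holds with $\sum_{s\le t}e_s\le4\sqrt t/\lambda$.

\emph{The regret.} Given $t\ge1$, choose $l\in\mathbb Z$ with $2^l/\sqrt t\in(K/2,K]$, and let $\eta:=\lambda2^{-l}\lceil2^l/\sqrt t\rceil$. This is one of our rates, and $\omega:=\eta\sqrt t/\lambda$ lies in $[1,1+2/K]$. Thus $T_\eta\in[t/4,t]$ and $\eta\in S_t$. By~\eqref{eq:mass}, $\mu_t(\eta)/\eta\ge1/(K(K+1))$, so
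\[
-\ln(\eta c_{t,\eta})\le\frac{\eta^2t}2+\frac{2N}{K^2}+5\ln K .
\]
Theorem~\ref{thm:master} now gives
\[
2R_t\le\frac{\omega+\omega^{-1}}2\,\lambda\sqrt t+\Bigl(\frac{2N}{K^2}+5\ln K+7\Bigr)\frac{\sqrt t}\lambda .
\]
Since $(\omega+\omega^{-1})/2\le1+2/K^2$, dividing by $\lambda\sqrt t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:decupper}
For every $k\ge1$, $\ \adec(n,k)\le\sqrt{1+1/k}+O(k/\sqrt N)$.
\end{lemma}

\begin{proof}
We use equally spaced constants $\kappa_j:=j\kappa$, where $\kappa:=\sqrt{2N/(k(k+1))}$. Let $t_0:=3k$, follow any one instance for the first $t_0$ rounds, and for $t\ge t_0$ define
\[
\phi_{j,t}(x):=\exp\Bigl(\frac{j\kappa x}{\sqrt t}-\frac{j(j+1)\kappa^2}2\Bigr)\quad(0\le j\le k),\qquad\psi_t:=\sqrt t\sum_{j=1}^k8^{-j}\phi_{j,t}.
\]
Note that $\phi_{0,t}=1$. We will use the inequality
\begin{equation}\label{eq:amgm}
u^{1-\gamma}v^\gamma\le(1-2\gamma)u+4\gamma v\qquad(u,v>0,\ 0\le\gamma\le\tfrac13).
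\end{equation}
To prove it, put $y:=\gamma/(1-\gamma)\in[0,\frac12]$. Apply weighted AM--GM to $(1-y)u$ and $4v$ with weights $1-\gamma$ and $\gamma$, and use $1-y\ge4^{-y}$.

Fix $t>t_0$ and let $\sigma:=1-\sqrt{1-1/t}\in[\frac1{2t},\frac1t]$. For $1\le j\le k$ we have $j\sigma\le\frac13$, so~\eqref{eq:amgm} gives
\[
e^{j^2\kappa^2/(2t)}\phi_{j,t}\le e^{j^2\kappa^2\sigma}\phi_{j,t}=\phi_{j,t-1}^{\,1-j\sigma}\,\phi_{j-1,t-1}^{\,j\sigma}\le(1-2j\sigma)\phi_{j,t-1}+4j\sigma\,\phi_{j-1,t-1}.
\]
Multiply by $8^{-j}\sqrt t$ and sum over $j$. The left side becomes $\psi_t^+$. On the right, the coefficient of $8^{-j}\phi_{j,t-1}$ for $j\ge1$ is at most
\[
\sqrt t\Bigl(1-2j\sigma+\frac{(j+1)\sigma}2\Bigr)\le\sqrt t\,(1-\sigma)=\sqrt{t-1},
\]
and the constant term is $\sigma\sqrt t/2$. Thus $\psi_t^+\le\psi_{t-1}+\frac12(\sqrt t-\sqrt{t-1})$.

Apply Theorem~\ref{thm:master} with $\eta=k\kappa/\sqrt t$, for which $\eta c_{t,\eta}=k\kappa\,8^{-k}e^{-N}$. Since $k\kappa\ge\sqrt N\ge1$,
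\[
2R_t\le\frac{2N+k\ln8}{k\kappa}\sqrt t+6k+\sqrt{3k}+\frac{\sqrt t}2 .
\]
This also holds for $t\le t_0$, where $2R_t\le6k$. The lemma follows because $2N/(k\kappa)=\sqrt{2N(1+1/k)}$.
\end{proof}

\begin{lemma}\label{lem:poolupper}
For every $k\ge2$, $\ \apool(n,k)\le1+O\bigl(\ln^2k/k^2+\sqrt{\ln k/N}\bigr)$.
\end{lemma}

\begin{proof}
For $k<64$, use the doubling trick~\cite[Section~2.3]{CBL06}, which is a $1$-pool algorithm with a bounded anytime constant.

For $k\ge64$ we use the following facts from~\cite[Lemmas~4.2 and~4.3, and the proof of Lemma~4.5]{Cai26}. Given $\varepsilon,\delta\in(0,1)$ with $\delta(1+\varepsilon)<1$, their algorithm is an $M$-pool algorithm with $M=\lceil\ln(2/\delta)/\ln(1+\varepsilon)\rceil+1$. At each time $t$, its pool contains an instance $(\sqrt{2N/T},s)$ with $t\le T\le(1+\varepsilon)t$ and $s\le\delta(1+\varepsilon)t$. Over rounds $s+1,\dots,t$, the learner's loss exceeds the loss of this instance by at most $3\sqrt{t\ln M}$.

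We bound the regret of this instance using $t$ rather than $T$. With $\eta=\sqrt{2N/T}$ and $\omega:=\sqrt{T/t}\in[1,1+\varepsilon/2]$, the usual MWU bound~\cite[Theorem~2.2]{CBL06} on those rounds is
\[
\frac N{2\eta}+\frac{\eta t}4=\frac{\omega+\omega^{-1}}2\sqrt{\frac{tN}2}\le\Bigl(1+\frac{\varepsilon^2}8\Bigr)\sqrt{\frac{tN}2}.
\]
Hence $R_t\le R_s+(1+\varepsilon^2/8)\sqrt{tN/2}+3\sqrt{t\ln M}$, where $R_0=0$. By induction on $t$, as in~\cite[Lemma~4.6]{Cai26}, the anytime constant is at most
\[
\frac{1+\varepsilon^2/8+3\sqrt{2\ln M/N}}{1-\sqrt{\delta(1+\varepsilon)}} .
\]
Take $\varepsilon:=10\ln k/k<1$ and $\delta:=2k^{-4}$. Since $\ln(1+\varepsilon)\ge\varepsilon/2$, we have $M\le0.8k+2\le k$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:mix}, \ref{thm:pool} and~\ref{thm:dec}]
Lemma~\ref{lem:count} gives the lower bounds in Theorems~\ref{thm:mix} and~\ref{thm:pool}.

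For the upper bound in Theorem~\ref{thm:mix} with $k\ge10$, apply Lemma~\ref{lem:dyadic} with $K=\lfloor k/5\rfloor$. Its last term is $O(\ln N/N)$, which is $O(1/k^2)$ in the stated range. For $k<10$, Lemma~\ref{lem:decupper} with one rate gives a bounded constant.

The upper bound in Theorem~\ref{thm:pool} follows from Lemma~\ref{lem:poolupper}. Indeed, in the stated range $k^4/\ln^3k=O(N)$, and so $\sqrt{\ln k/N}=O(\ln^2k/k^2)$.

Theorem~\ref{thm:dec} is the combination of Lemmas~\ref{lem:declower} and~\ref{lem:decupper}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BT07} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Mathematical Finance}, 17, 2007.
\bibitem{BNR20} B.~Bilodeau, J.~Negrea, and D.~M. Roy. Relaxing the i.i.d.\ assumption: adaptively minimax optimal regret via root-entropic regularization. arXiv:2007.06552, 2020.
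\bibitem{Cai26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, G.~Velegkas, and D.~Wang. Prediction with expert advice: anytime regret with many experts matches the fixed-time constant. arXiv preprint, September 2026.
\bibitem{CD26} J.~Calder and N.~Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.
\bibitem{CBFHHSW97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44, 1997.
\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CV10} A.~Chernov and V.~Vovk. Prediction with advice of unknown number of experts. In \emph{UAI}, 2010.
\bibitem{CZ10} A.~Chernov and F.~Zhdanov. Prediction with expert advice under discounted loss. In \emph{ALT}, 2010.
\bibitem{GPS17} N.~Gravin, Y.~Peres, and B.~Sivan. Tight lower bounds for multiplicative weights algorithmic families. In \emph{ICALP}, 2017. arXiv:1607.02834.
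\bibitem{GLL12} A.~Gy\"orgy, T.~Linder, and G.~Lugosi. Efficient tracking of large classes of experts. \emph{IEEE Transactions on Information Theory}, 58, 2012.
\bibitem{HLPR23} N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa. Optimal anytime regret with two experts. \emph{Mathematical Statistics and Learning}, 6:87--142, 2023.
\bibitem{HLP24} N.~J.~A. Harvey, C.~Liaw, and V.~S. Portella. Continuous prediction with experts' advice. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2206.00236.
\bibitem{HS09} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In \emph{ICML}, 2009.
\bibitem{KvE15} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem{LS14} H.~Luo and R.~E. Schapire. A drifting-games analysis for online learning and applications to boosting. In \emph{NIPS}, 2014.
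\bibitem{MG19} J.~Mourtada and S.~Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. \emph{Journal of Machine Learning Research}, 20, 2019.
\end{thebibliography}

\end{document}
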